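# Forced Derivation Trees in Context-Free Languages Learnable from Positive Data and Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In the "dual" approach to distributional learning, each nonterminal of a context-free grammar is associated with a string set that is decided by finitely many contexts. We ask how much freedom this leaves in the shape of derivation trees, and show that there may be essentially none. For every context-free grammar $G$, we extend $L(G)$ to a language that is learnable with one context per nonterminal, and we determine exactly how a learner may parse the strings of $L(G)$. Whatever Boolean combinations of contexts it uses, its long constituents must be those of $G$, up to the removal of boundedly many letters. We also show that the number of right-hand side nonterminals gives a strict hierarchy, that some deterministic language is learnable in this approach only with ambiguous grammars, and that some linear language is learnable in it only with grammars of infinite index.

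**Keywords:** distributional learning; membership queries; context-free grammars; normal forms; ambiguity

## 1. Introduction

A dual distributional learner (Clark and Yoshinaka, 2016) associates with each nonterminal $A$ a set $X_A$ of strings, and retains a production $A_0 \to w_0\,A_1\,w_1 \dots A_n\,w_n$ in the limit when

$$X_{A_0} \supseteq w_0\,X_{A_1}\,w_1 \dots X_{A_n}\,w_n. \tag{1}$$

In the version of Kanazawa and Yoshinaka (2021), membership of $x$ in $X_A$ is a fixed Boolean combination of queries "$uxv \in L$?" about the target language $L$. This leads to learnable classes $\mathbf{FCP}_r(k,l,m)$. The parameters $k,l,m$ bound the size of the Boolean combination, and those authors proved hierarchy theorems for $k$ and $l$. The parameter $r$ bounds the number $n$ in (1).

One might expect $r$ to be immaterial because of the Chomsky normal form, and early dual learners did work with binary productions (Clark, 2010; Leiß, 2014). To split $A \to BCD$ in two, however, we need a set $Y$ with

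$$Y \supseteq X_C\,X_D \quad\text{and}\quad X_A \supseteq X_B\,Y,$$

and there is no evident reason why finitely many contexts should decide such a set. This only shows that one transformation is problematic, since the language might have a quite different grammar that serves the learner equally well. We are thus led to a general question. *If a language is learnable with one grammar, which other tree structures are guaranteed to be available to the learner?*

In this paper, we answer this question. The learner can always use an equivalent grammar whose constituents are obtained from the given ones by removing boundedly many letters. Conversely, every context-free grammar can be placed inside a learnable language where nothing else is possible (Theorem 2).

We then show that learnability can require complex grammars for simple languages. For each $r \ge 3$, there is a deterministic linear language that needs exactly $r$ right-hand side nonterminals, however large $k,l,m$ may be (Theorem 4). There is a deterministic language in the hierarchy that needs an ambiguous grammar (Theorem 5), and a linear one that needs a grammar of infinite index (Theorem 6).

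Earlier separations (Kanazawa and Yoshinaka, 2017, 2021, 2023) concern the means by which the sets $X_A$ are described. We know of none that concerns the form of the grammar. From the proof of Theorem 5 of Kanazawa and Yoshinaka (2021) we take two devices: special symbols that make a nonterminal definable, and strings that pass all short contexts but fail a long one. Other borrowed ideas are credited where they are used.

## 2. Preliminaries

A CFG is a tuple $G=(N,\Sigma,P,I)$, where $I$ is a set of initial nonterminals. We write $L(G,A)$ for the set of terminal strings derived from $A$, and let $L(G)=\bigcup_{S\in I}L(G,S)$. The set $C(G,A)$ consists of the pairs $(u,v)$ of terminal strings such that $S\Rightarrow_G^* uAv$ for some $S\in I$. The *rank* of $G$ is the largest number of nonterminal occurrences in a right-hand side. A language is *linear* if it has a CFG of rank at most 1, and *deterministic* if it is accepted by a deterministic pushdown automaton. Deterministic languages are closed under complement and have unambiguous grammars.

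All derivation trees have terminal yields. A tree is *complete* if its root is labeled by an initial nonterminal. Each node factors the yield of the tree as $uxv$, where $x$ is the *yield* of the node and $(u,v)$ is its *context*. The *span* of the node is the set of positions occupied by $x$.

A family $(X_A)_{A\in N}$ is a *sound pre-fixed point* (SPP) of $G$ if (1) holds for all productions and $X_S\subseteq L(G)$ for all $S\in I$. In that case,

$$L(G,A)\subseteq X_A \quad\text{and}\quad u\,X_A\,v\subseteq L(G)\ \text{ for all }(u,v)\in C(G,A). \tag{2}$$

A *quotient* of $L$ is a set $u\backslash L/v=\{\,x\mid uxv\in L\,\}$. We call $G$ *admissible* if it has an SPP whose components are finite Boolean combinations of quotients of $L(G)$.

A language is in $\mathbf{FCP}_r(k,l,m)$ if it has a CFG of rank at most $r$ with an SPP of the following kind: every component is a union of $m$ sets, each an intersection of between 1 and $k$ quotients and at most $l$ complements of quotients. We omit $m$ when it is 1. Given positive data and a membership oracle for such a language, the algorithm of Kanazawa and Yoshinaka (2021, Theorem 3) converges to a grammar for it with an SPP of this kind. Our lower bounds concern all admissible grammars, so they apply to the final output of that algorithm for all values of its parameters.

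Our languages are all built in the same way. Let $G=(N,\Gamma,P,I)$ and $I\subseteq N'\subseteq N$. Using a new letter $\#_A$ for each $A \in N'$, define

$$\mathrm{Tag}(G,N')=L(G)\cup\bigcup_{A\in N'}\#_A\,L(G,A),\qquad \mathrm{Tag}(G)=\mathrm{Tag}(G,N).$$

For $x,y\in\Gamma^+$, write $x\approx_c y$ if

$$uxv\in L(G,A)\iff uyv\in L(G,A)$$

for all $A\in N'$ and all $u,v\in\Gamma^*$ with $|uv|\le c$.

**Proposition 1**

*(i) If $G$ has rank at most $r$, where $r\ge1$, then $\mathrm{Tag}(G)\in\mathbf{FCP}_r(1,0)$.*

*(ii) Let $H$ be an admissible grammar for $\mathrm{Tag}(G,N')$, as witnessed by $(Y_B)_B$. There is a $c\ge1$ such that $x\approx_c y$ and $x\in Y_B$ imply $y\in Y_B$. In particular,*

$$x\in L(H,B),\quad x\approx_c y,\quad (u,v)\in C(H,B)\cap(\Gamma^*\times\Gamma^*)\quad\Longrightarrow\quad uyv\in L(G). \tag{3}$$

**Proof** (i) Let $L=\mathrm{Tag}(G)$. Add a new sole initial nonterminal $Z$ with productions $Z\to S$ for $S\in I$ and $Z\to\#_A\,A$ for $A\in N$. Then $Z$ generates $\varepsilon\backslash L/\varepsilon$, and each $A$ generates $\#_A\backslash L/\varepsilon$.

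(ii) Let $c \ge 1$ bound $|uv|$ for all contexts $(u,v)$ used to describe the sets $Y_B$. On $x\in\Gamma^+$, a context $(u,v)$ over $\Gamma$ tests whether $uxv\in L(G)$, and $(\#_Au,v)$ tests whether $uxv\in L(G,A)$. All other contexts reject $x$. So the contexts in question do not distinguish $x$ from $y$. Now (3) follows from (2). ■

We call such a number $c$ a *horizon* for $H$.

## 3. Forcing the Derivation Trees of a Grammar

Let $c\ge1$, and let $\tau$ and $\pi$ be derivation trees with the same yield. We say that $\tau$ *$c$-follows* $\pi$ if each span of $\tau$ with more than $c$ positions is contained in a span of $\pi$ that has at most $c$ additional positions. A grammar $G'$ *follows* $G$ if there is a $c$ such that every complete tree of $G'$ $c$-follows some complete tree of $G$. For example, $S\to aT,\ T\to Sb\mid b$ follows $S\to aSb\mid ab$, whereas $S\to aS\mid a$ does not follow $S\to Sa\mid a$. This notion is a counterpart for trees of inclusion with bounded delay between transducers (Filiot et al., 2016).

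The *$c$-skeleton* of a tree is its yield together with the set of its spans that have more than $c$ positions. Two grammars are *similar* if, for some $c$, their complete trees have the same $c$-skeletons. In both definitions, $c$ can be replaced by any larger number. We write $H|\Sigma$ for the result of deleting from $H$ all productions that contain a terminal outside $\Sigma$.

**Theorem 2** *Let $G=(N,\Sigma,P,I)$ be a CFG of rank at most $r$, where $r\ge2$. There is a language $L_G\in\mathbf{FCP}_r(1,0)$ with $L_G\cap\Sigma^*=L(G)$ such that the following are equivalent for every CFG $G'$ for $L(G)$:*

*(a) $G'$ follows $G$.*

*(b) $G'$ is similar to $H|\Sigma$ for some admissible grammar $H$ for $L_G$.*

*(c) $G'$ is similar to $H|\Sigma$ for some grammar $H$ for $L_G$ that has an SPP consisting of quotients of $L_G$.*

*In particular, $H|\Sigma$ follows $G$ for every admissible grammar $H$ for $L_G$.*

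**Proof** We add strings that carry an explicit finite list of the contexts in which they may be used. The lookup mechanism is in the spirit of Greibach's (1973) hardest context-free language.

Let $\Delta$ consist of the new letters $0$, $1$ and the semicolon, and let $\Gamma$ consist of $\Sigma$, $\Delta$ and two new brackets $[$ and $]$. Fix a homomorphism $\langle\cdot\rangle$ that maps the symbols of $\Gamma\cup N$ to distinct strings over $\{0,1\}$ of equal positive length. A *table* is a string in $[\,\Delta^*\,]$. A table $t$ *lists* the triple $(u,A,v)\in\Gamma^*\times N\times\Gamma^*$ if it has the substring

$$;\langle u^{\mathrm R}A\,v^{\mathrm R}\rangle;$$

where $\mathrm R$ denotes reversal. This implies $|uv|<|t|$. By padding with semicolons, we can find arbitrarily long tables that list exactly a given finite set of triples.

Let $G^+$ be the result of adding to $G$ new nonterminals $U,V,R$ and the productions

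$$\begin{aligned}
A&\to U\,\langle A\rangle\,V &&(A\in N),\\
U&\to \gamma\,U\,\langle\gamma\rangle\ \mid\ [\,R\,; &&(\gamma\in\Gamma),\\
V&\to \langle\gamma\rangle\,V\,\gamma\ \mid\ ;R\,] &&(\gamma\in\Gamma),\\
R&\to\delta R\mid\varepsilon &&(\delta\in\Delta).
\end{aligned}$$

Write $X_A=L(G^+,A)$ for $A\in N$. As far as these sets are concerned, the new productions amount to the infinitely many *table rules*

$$A\to u\,t\,v\qquad(t\text{ is a table that lists }(u,A,v)).$$

Let $L_G=\mathrm{Tag}(G^+)$. Then $L_G\cap\Sigma^*=L(G)$, and $L_G\in\mathbf{FCP}_r(1,0)$ by Proposition 1.

For $c\ge1$, a *$c$-table* is a table of length greater than $2c$ that lists only triples with $|uv|\le c$.

**Claim 1** Let $z=z_0t_1z_1\dots t_nz_n\in X_A$, where each $t_i$ is a $c$-table and each $z_i$ either is in $\Sigma^*$ or has length at most $c$. Then there are triples $(u_i,A_i,v_i)$ listed by $t_i$ and strings $z_i'$ such that

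$$z=z_0'\,(u_1t_1v_1)\,z_1'\dots(u_nt_nv_n)\,z_n',\qquad A\Rightarrow^*_{G^+}z_0'\,A_1\,z_1'\dots A_n\,z_n',$$

with the $t_i$ in their original positions. If all $z_i$ are in $\Sigma^*$, this is a derivation in $G$.

A table has brackets only at its ends, so two occurrences of tables in a string either coincide or are disjoint. Each table in $z$ is therefore one of the $t_i$ or has length at most $c$. In both cases, it lists only triples with $|uv|\le c$.

Consider a derivation of $z$ by productions in $P$ and table rules. The $(c+1)$st letter of $t_i$ is in $\Delta$, so it comes from a table rule $A_i\to u_i\,t\,v_i$. This letter has at least $c$ letters of $t_i$ on either side. If $t$ were disjoint from $t_i$, then $u_i$ and $v_i$ would be too short to reach it. So $t$ is the occurrence $t_i$. Omitting these $n$ rule applications gives the required derivation. If all $z_i$ are in $\Sigma^*$, what remains generates no bracket and hence uses no table rule. This proves Claim 1.

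Call $y$ *solid* if $|y|>c$ and $y$ is a concatenation of tables and letters of $\Sigma$. For solid $y$, choose a $c$-table $t(y)$ that lists exactly the triples $(u,A,v)$ with $|uv|\le c$ and $uyv\in X_A$. Note that $t(y)$ is solid too.

**Claim 2** If $y$ is solid, then $y\approx_c t(y)$.

Let $|uv|\le c$ and $A\in N$. If $uyv\in X_A$, then $A\to u\,t(y)\,v$ is a table rule. Conversely, suppose $u\,t(y)\,v\in X_A$. Claim 1 gives $A\Rightarrow^*_{G^+}z_0'A_1z_1'$, where $u=z_0'u_1$, $v=v_1z_1'$, and $t(y)$ lists $(u_1,A_1,v_1)$. Then $u_1yv_1\in X_{A_1}$, so $uyv\in X_A$.

It remains to consider $U,V,R$. A string derived from $U$ has the form $w\,[\,\rho\,;\langle w^{\mathrm R}\rangle$ with $\rho\in\Delta^*$. A solid substring ends in a closing bracket or a letter of $\Sigma$, so it lies within $w$ and is followed by more than $|w|>c$ letters. Symmetrically, a solid substring of a string derived from $V$ is preceded by more than $c$ letters. Strings derived from $R$ have no solid substrings. So none of $U,V,R$ derives $uyv$ or $u\,t(y)\,v$. This proves Claim 2.

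**Claim 3** If $H$ is an admissible grammar for $L_G$, then $H|\Sigma$ follows $G$.

Take $(Y_B)_B$ and a horizon $c$ as in Proposition 1. Let $\tau$ be a complete tree of $H|\Sigma$. Its yield is in $L(G)$, and there is nothing more to prove if that yield has length at most $c$. So assume otherwise.

Call a node $\nu$ *long* if its yield $x_\nu$ has length greater than $c$. If $\nu$ is long and its long children are $\nu_1,\dots,\nu_n$, where $n\ge0$, write

$$x_\nu=w_0\,x_{\nu_1}\,w_1\dots x_{\nu_n}\,w_n$$

and define recursively

$$y_\nu=w_0\,t(y_{\nu_1})\,w_1\dots t(y_{\nu_n})\,w_n.$$

Each $y_\nu$ is solid. We show by induction that $y_\nu\in Y_B$, where $B$ is the label of $\nu$. By the induction hypothesis, Claim 2 and Proposition 1, each $t(y_{\nu_i})$ belongs to the component for the label of $\nu_i$. The yields of the other nonterminal children belong to their components by (2). So (1) gives $y_\nu\in Y_B$. At the root, we get $y_\nu\in L_G\cap\Gamma^*$, and hence $y_\nu\in X_S$ for some $S\in I$.

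It now suffices to prove the following for every long node $\nu$.

> If $A \in N$, $u,v\in\Sigma^*$, $|uv|\le c$ and $u\,y_\nu\,v\in X_A$, then $G$ has a tree with root $A$ and yield $u\,x_\nu\,v$ such that the part of $x_\nu$ below each long node of the subtree at $\nu$ is contained in a span with at most $c$ additional positions.

Apply Claim 1 to $u\,y_\nu\,v$. We get $A\Rightarrow_G^*z_0'A_1z_1'\dots A_nz_n'$, where $t(y_{\nu_i})$ lists $(u_i,A_i,v_i)$ and $u_i,v_i\in\Sigma^*$. Thus $|u_iv_i|\le c$ and $u_i\,y_{\nu_i}\,v_i\in X_{A_i}$. By induction, there is a suitable tree with root $A_i$ and yield $u_i\,x_{\nu_i}\,v_i$. Attaching these trees gives a tree for $u\,x_\nu\,v$, whose root provides the span required for $\nu$ itself. This proves Claim 3.

Claim 3 shows that (b) implies (a), and clearly (c) implies (b).

**Claim 4** (a) implies (c).

Suppose that $G'$ follows $G$ with constant $c$. A *long rule* is a rule

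$$B\to w_0\,B_1\,w_1\dots B_n\,w_n, \qquad n\ge1\text{ or }|w_0|>c, \tag{4}$$

obtained from a production of $G'$ by replacing zero or more right-hand side nonterminals by strings of length at most $c$ that they derive. There are finitely many long rules. The complete trees built from them have the same $c$-skeletons as the complete trees of $G'$ with yields longer than $c$.

We define a grammar $H_1$ with nonterminals $(B,u,A,v)$, where $B$ is a nonterminal of $G'$, $A\in N$, $u,v\in\Sigma^*$ and $|uv|\le c$. The initial ones are $(B,\varepsilon,S,\varepsilon)$ with $B$ and $S$ initial. For each long rule (4), we include

$$(B,u,A,v)\to w_0\,(B_1,u_1,A_1,v_1)\,w_1\dots(B_n,u_n,A_n,v_n)\,w_n$$

whenever there is a derivation $A\Rightarrow_G^*z_0A_1z_1\dots A_nz_n$ such that

$$u\,w_0\,\square\,w_1\dots\square\,w_n\,v=z_0\,(u_1\square v_1)\,z_1\dots(u_n\square v_n)\,z_n, \tag{5}$$

where $\square$ is a placeholder. Assign to $(B,u,A,v)$ the set $u\backslash X_A/v=(\#_Au)\backslash L_G/v$. Since $X_A\supseteq z_0X_{A_1}z_1\dots X_{A_n}z_n$, equation (5) shows that these sets satisfy (1). The sets assigned to initial nonterminals are included in $L_G$.

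Every complete tree of $H_1$ projects to a complete tree built from long rules. Conversely, let $\tau$ be a tree of the latter kind. It $c$-follows some complete tree $\pi$ of $G$. Let $f$ map the root of $\tau$ to the root of $\pi$, and any other nonterminal node $\nu$ to the lowest node of $\pi$ whose span contains that of $\nu$. Extend the label of $\nu$ by $(u,A,v)$, where $A$ labels $f(\nu)$ and $u,v$ are the additional letters on the two sides. Then $|uv|\le c$.

If $\nu_1,\dots,\nu_n$ are the nonterminal children of $\nu$, each $f(\nu_i)$ is at or below $f(\nu)$. For $i\ne j$, the node $f(\nu_i)$ is not at or above $f(\nu_j)$, since otherwise its additional positions would include the whole span of $\nu_j$, which has more than $c$ positions. So the part of $\pi$ between $f(\nu)$ and the nodes $f(\nu_i)$ is a derivation satisfying (5), and the relabeled $\tau$ is a tree of $H_1$.

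To obtain $H$, we add two parts to $H_1$. The first is a new initial nonterminal, assigned the set $L_G$, that directly generates the strings of $L(G)$ of length at most $c$. The second generates $L_G-\Sigma^*$. For this, take the grammar for $L_G$ from Proposition 1(i), split each nonterminal into two copies according to whether its yield is in $\Sigma^*$, and assign the original quotient to both copies. Only the copy of $Z$ for yields outside $\Sigma^*$ is made initial. Then $H$ satisfies (c). ■

**Corollary 3** *Some language in $\mathbf{FCP}_2(1,0)$ has no admissible grammar in Greibach normal form.*

**Proof** Let $G$ be $S\to Sa\mid a$, and let $H$ be an admissible grammar for $L_G$. By Theorem 2, there is a $c$ such that, in any complete tree of $H$ for $a^n$, a node whose yield is longer than $c$ has at most $c$ letters to its left. For large $n$, there is such a node at depth $c+1$. In Greibach normal form, it would have at least $c+1$ letters to its left. ■

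## 4. A Hierarchy Theorem for Rank

The language $L_G$ is in general more complicated than $L(G)$. In the rest of the paper, we force structure with languages that are themselves simple. We begin with a replacement for tables that will be used twice.

Let $\Sigma=\{a_1,\dots,a_r\}$ with $r\ge2$, let $\Lambda$ be a nonempty finite set of *markers*, and let $\Gamma=\Sigma\cup\Lambda\cup\{0,1\}$. Put $K=a_1^*\dots a_r^*$ and $K'=a_1^*\dots a_{r-1}^*$. A *countdown* with *value* $(s,t) \in \mathbb N^2$ is a string

$$u\,0^{|u|+s}\,\kappa\,1^{t+|v|}\,v\qquad(u\in K',\ \kappa\in\Lambda,\ v\in K).$$

Let $O$ be the set of strings over $\Gamma$ that are neither countdowns nor elements of $K$. The complement of $O$ is closed under deleting a letter of $\Sigma$ from either end, so

$$\Sigma^*\,O\,\Sigma^*\subseteq O. \tag{6}$$

In productions, $\sigma,\sigma',\sigma''$ range over $\Sigma$, $\kappa,\kappa'$ over $\Lambda$, and $\gamma$ over $\Gamma$. The grammars of this section and the next contain

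$$R\to\gamma R\mid\varepsilon,\qquad U\to\sigma U0\mid\varepsilon,\qquad V\to1V\sigma\mid\varepsilon.$$

We use $A\to\mathbf O$ as an abbreviation for

$$A\to RzR\mid 1R\mid R0\mid R\kappa R\kappa'R\mid R\sigma U\kappa R\mid R\kappa V\sigma R,$$

where $z$ ranges over the strings of length 2 that occur in no element of $K'0^*\Lambda1^*K$. These right-hand sides generate exactly $O$. Indeed, the first four kinds generate the complement of $K\cup K'0^*\Lambda1^*K$. Within that set, the last two generate just the strings with a marker whose run of 0s or run of 1s is too short.

Countdowns and strings derived from $U$ or $V$ have at least as many digits as letters of $\Sigma$. Consequently,

$$\text{if }x\in\Sigma^*\text{ and }|u'v'|<|x|,\text{ then }u'xv'\text{ is not a countdown and is not derived from }U\text{ or }V. \tag{7}$$

**Theorem 4** *For each $r\ge3$, there is a language in $\mathbf{FCP}_r(1,0)$ that is both deterministic and linear, but has no admissible grammar of rank less than $r$.*

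**Proof** Let $\Lambda=\{\kappa\}$, and let $G$ have the initial nonterminal $S$ and the productions

$$\begin{aligned}
S&\to A_1A_2\dots A_r\mid U0R\mid R1V\mid\mathbf O,\\
A_i&\to a_iA_i\mid\varepsilon\qquad(1\le i\le r).
\end{aligned}$$

A countdown with value $(s,t)$ is derived from $U0R$ if and only if $s>0$, and from $R1V$ if and only if $t>0$. So

$$L(G)=\Gamma^*-\{\,u\,0^{|u|}\kappa1^{|v|}\,v\mid u\in K',\ v\in K\,\},$$

which is deterministic. It is also linear, since each right-hand side for $S$ contains at most one occurrence of $U$ or $V$ and its other nonterminals generate regular sets. The languages of the other nonterminals are plainly deterministic and linear. Hence so is $\mathrm{Tag}(G)$, which belongs to $\mathbf{FCP}_r(1,0)$ by Proposition 1.

Let $H$ be an admissible grammar for $\mathrm{Tag}(G)$ with horizon $c$, and let $d$ bound the lengths of its right-hand sides. Consider a complete tree for $a_1^n\dots a_r^n$, where $n>c+dc$.

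**Claim 5** If a node has context $(u,v)$, and its yield $x$ is longer than $c$ and contains two different letters, then $|uv|\le c$.

Suppose $|uv|>c$. Let $\sigma$ and $\sigma'$ be the first and last letters of $x$, and let

$$y=\sigma\,0^{|u|+1}\,\kappa\,1^{|v|+1}\,\sigma'.$$

Since $\sigma\ne a_r$, the string $uyv$ is a countdown with value $(0,0)$, so $uyv\notin L(G)$.

Now let $|u'v'|\le c$. By (7), $u'xv'\in L(G)$. We also have $u'yv'\in L(G)$, since otherwise $|u'|=|u|$ and $|v'|=|v|$. Both strings are derived from $R$, and neither is derived from $U$, $V$ or any $A_i$. So $x\approx_c y$, contradicting (3). This proves Claim 5.

Take a lowest node whose context has total length at most $c$. By Claim 5, each of its children has a yield that either has length at most $c$ or is a power of a single letter. The yield of the node contains each $a_i$ more than $dc$ times. So for each $i$, some child has a yield in $a_i^*$ longer than $c$. These are $r$ distinct nonterminal children. ■

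## 5. A Deterministic Language That Requires Ambiguity

A learner that keeps all productions satisfying (1) usually outputs a very ambiguous grammar. When the target is deterministic, one might hope to remove the ambiguity by splitting nonterminals, unfolding productions and deleting redundant ones. These operations preserve admissibility, so the next theorem shows that this is not always possible.

**Theorem 5** *There is a deterministic language in $\mathbf{FCP}_3(2,0)$ all of whose admissible grammars are ambiguous.*

**Proof** We use the notation of Section 4 with $\Sigma=\{a,b\}$, $K=a^*b^*$, $K'=a^*$ and $\Lambda=\{\star,\diamond\}$. Let $G$ have the initial nonterminal $S$ and the productions

$$\begin{aligned}
S&\to A_\star\mid M\mid UW_\diamond V,\\
A_\star&\to\sigma A_\star\sigma'\sigma''\mid a\mid a\sigma\mid a\sigma\sigma'\mid UW_\star V\mid\mathbf O,\\
A_\diamond&\to\sigma\sigma'A_\diamond\sigma''\mid b\mid\sigma b\mid\sigma\sigma'b\mid UW_\diamond V\mid\mathbf O,\\
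M&\to a^2Mb\mid D\mid aDb\mid aDb^2\mid a^2Db^2\mid a^2Db^3,\\
D&\to aDb^3\mid ab^3,\\
W_\star&\to0W_\star11\mid Z_0{\star}\mid Z_0{\star}1\mid{\star}Z_1,\\
W_\diamond&\to00W_\diamond1\mid{\diamond}Z_1\mid0{\diamond}Z_1\mid Z_0{\diamond},\\
Z_0&\to0Z_0\mid0,\qquad Z_1\to1Z_1\mid1.
\end{aligned}$$

Here $W_\star$ generates the strings $0^s{\star}1^t$ with $t\ne2s$, and $W_\diamond$ generates the strings $0^s{\diamond}1^t$ with $s\ne2t$. Let $T_\star$ be the set of countdowns with marker $\star$ whose value satisfies $t\ne2s$, and $T_\diamond$ the set of those with marker $\diamond$ and $s\ne2t$. Then

$$\begin{aligned}
L(G,A_\star)&=O\cup T_\star\cup\{\,a^ib^j\ne\varepsilon\mid j\le2i\,\},\\
L(G,A_\diamond)&=O\cup T_\diamond\cup\{\,a^ib^j\ne\varepsilon\mid i\le2j\,\},\\
L(G,M)&=\{\,a^ib^j\mid j\le3i,\ i+5\le2j\,\},\\
L(G)&=O\cup T_\star\cup T_\diamond\cup\{\,a^ib^j\ne\varepsilon\mid j\le3i\,\}.
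\end{aligned}$$

For the first equation, use (6) and two observations. The recursive production turns a countdown with value $(s,t)$ into one with value $(s-1,t-2)$ or into an element of $O$. Also, a nonempty $a^ib^j$ satisfies $j\le2i$ just in case its letter at position $\lceil(i+j)/3\rceil$ is $a$. The second equation is similar. For the third, write

$$(i,j)=\tfrac{3i-j}{5}\,(2,1)+\tfrac{2j-i}{5}\,(1,3);$$

the five nonrecursive productions for $M$ supply the possible fractional parts. The fourth follows because $2i<j\le3i$ implies $i+5\le2j$.

Let $L=\mathrm{Tag}(G,N')$, where $N'$ contains all nonterminals except $M$. The set

$$X_M=L(G,S)\cap L(G,A_\diamond)=O\cup T_\diamond\cup\{\,a^ib^j\ne\varepsilon\mid j\le3i,\ i\le2j\,\}$$

is an intersection of two quotients of $L$. It satisfies $L(G,M)\subseteq X_M\subseteq L(G,S)$ and $a^2X_Mb\subseteq X_M$. Using it as the component for $M$ in the construction of Proposition 1(i), with no tag for $M$, we get $L\in\mathbf{FCP}_3(2,0)$.

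To see that $L$ is deterministic, it suffices to consider the complements of $L(G)$, $L(G,A_\star)$ and $L(G,A_\diamond)$, the other tagged languages being clearly deterministic. In each case, an automaton pushes the initial run of $a$s. If $b$ comes next, it tests one linear inequality. If $0$ or a marker comes next, it cancels the $a$s against 0s and pushes the remaining $0^s$. Depending on the marker, it must then accept all values $(s,t)$, or just those with $t=2s$, or just those with $s=2t$. In the first case, it checks that the run of 1s is at least as long as the rest of the input. In the other two, it cancels $0^s$ against the appropriate number of 1s and matches the remaining 1s with the rest of the input. The regular conditions are checked in the finite control.

Now let $H$ be an admissible grammar for $L$ with horizon $c$. Call $a^ib^j$ *low* if $i>2j+2c$, and *high* if $2i+2c<j<3i-c$.

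**Claim 6** Let $x\in L(H,B)$, $(u,v)\in C(H,B)$ and $uxv\in K$.

(i) If $x$ is low, then $\bigl|\,|v|-2|u|\,\bigr|\le2c$.

(ii) If $x$ is high, then $\bigl|\,|u|-2|v|\,\bigr|\le2c$.

In both cases, $x$ begins with $a$ and $|x|>c$. Let $\sigma$ be its last letter. Suppose that (i) fails, and let

$$y=a\,0^{|u|+1+c}\,{\star}\,1^{2c+|v|+1}\,\sigma.$$

Then $uyv$ is a countdown with value $(c,2c)$, so $uyv\notin L(G)$. By (3), it suffices to show $x\approx_c y$. Let $|u'v'|\le c$.

If $u'xv'\notin K$, then $u'yv'$ is not a countdown, and by (7) neither is $u'xv'$. So both are in $O$. If $u'xv'\in K$, then $u'yv'$ is a countdown whose value satisfies

$$t-2s=(|v|-2|u|)-(|v'|-2|u'|)\ne0,$$

and $u'xv'$ has more than twice as many $a$s as $b$s. So both strings are derived from $S$ and $A_\star$, and neither is derived from $A_\diamond$. In either case, both are derived from $R$, and neither is derived from any of $U,V,D,W_\star,W_\diamond,Z_0,Z_1$. This proves (i).

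For (ii), argue in the same way with $y=a\,0^{|u|+1+2c}\,{\diamond}\,1^{c+|v|+1}\,b$. Here $u'xv'=a^{i'}b^{j'}$ implies $2i'<j'<3i'$ and $u'yv'\in T_\diamond$. So both strings are derived from $S$ and $A_\diamond$, and neither from $A_\star$ or $D$. This proves Claim 6.

In a complete tree with yield in $a^+b^+$, the nodes whose yields contain both letters form a path, the *spine*. Their other children are *side nodes*. A *loop* of the tree with *vector* $(s,t)$ is a derivation of one of two forms:

- $B\Rightarrow_H^+a^sBb^t$, where $B$ labels a spine node;
- $B\Rightarrow_H^+a^{s'}Ba^{s-s'}$, where $B$ labels a node with yield in $a^+$ and $t=0$.

Inserting a loop at such a node keeps the yield in $a^+b^+$ and adds the vector to its exponents.

Let $d$ bound the lengths of the right-hand sides of $H$, and let $h$ be its number of nonterminals. Take $p>2c$ such that every tree of $H$ with a yield of length at least $p$ contains a subderivation $B\Rightarrow_H^+uBv$ with $0<|uv|\le p$. Put $q=dp$ and $e=qh$. Let $n$ be a sufficiently large multiple of $(e^2)!$, and take complete trees $\tau_1$ for $a^{3n}b^n$ and $\tau_2$ for $a^{2n}b^{5n}$.

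**Claim 7** The spine of $\tau_1$ contains a nonterminal $B_1$ that derives a low string and has a loop with vector of the form $(s,2s)$, $s>0$. The spine of $\tau_2$ contains a nonterminal $B_2$ that derives a high string and has a loop with vector of the form $(2t,t)$, $t>0$. Moreover, each tree has a loop with $s<t\le e$ and a loop with $t<s\le e$.

Call a side node *large* if its yield has length at least $p$. Such a yield cannot be in $b^*$, since pumping would give some $a^ib^j\in L$ with $j>3i$. So it is in $a^*$ and is low. By Claim 6, the context $(u,v)$ of the node satisfies $2|u|\ge|v|-2c$, and $v$ contains all the $b$s. This is impossible in $\tau_2$, where $|u|\le2n$ and $|v|\ge5n$. In $\tau_1$, it gives $|u|\ge n/2-c$.

In either tree, let $\nu$ be the highest spine node that has a large side node as a child, or the last spine node if there is none. The left context of $\nu$ has length at least $n/2-c-q$. In the former case this is seen by considering the leftmost large side child, and in the latter the yield of $\nu$ has length at most $q$.

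Each step along the spine from the root to $\nu$ adds at most $q$ letters to the context. So there are $h+1$ spine nodes with distinct contexts of total length at most $e$. Since $n$ is large, their yields are low in $\tau_1$ and high in $\tau_2$. Two of them have the same label, which gives a loop with $0<s+t\le e$. Iterating it and applying Claim 6, we get $t=2s$ in $\tau_1$ and $s=2t$ in $\tau_2$.

It remains to find a loop with $t<s \le e$ in $\tau_1$ and one with $s<t \le e$ in $\tau_2$. If $\tau_1$ has a large side node, there is a loop with vector $(s,0)$, $0<s\le p$, in its subtree. In a tree without large side nodes, repeatedly cut out a shortest segment of the spine between two equal labels. Each segment is a loop of the original tree with $s+t\le e$, and at most $e$ letters remain at the end. Since $a^{3n}b^n$ has $2n>e$ more $a$s than $b$s, some segment from $\tau_1$ has $t<s$. Likewise, some segment from $\tau_2$ has $s<t$. This proves Claim 7.

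We finish by pumping both trees to a common yield, as in Ogden (1968). In each tree, the last two vectors of Claim 7 span a cone with $(1,1)$ in its interior. Their determinant is nonzero and at most $e^2$ in absolute value, so it divides $n$. Hence, for a sufficiently large multiple $z$ of $n$, inserting loops turns $\tau_1$ and $\tau_2$ into complete trees $\tau_1'$ and $\tau_2'$ for $a^zb^z$.

Suppose $\tau_1'=\tau_2'$. Then $B_1$ and $B_2$ occur on the same spine. If $B_1$ is at or above $B_2$, iterating the loop of $B_1$ produces contexts $(u,v)\in C(H,B_2)\cap(a^*\times b^*)$ with $2|v|-|u|$ arbitrarily large, contradicting Claim 6(ii). Otherwise, iterating the loop of $B_2$ contradicts Claim 6(i). So $\tau_1'\ne\tau_2'$, and $H$ is ambiguous. ■

## 6. A Linear Language That Requires Infinite Index

A grammar has *finite index* if there is a $j$ such that every string in its language has a derivation whose sentential forms contain at most $j$ nonterminal occurrences. Grammars of rank 1 have this property with $j=1$, while the Dyck language has no grammar of finite index (Salomaa, 1969). We hide a Dyck language inside a linear language by the method of invalid computations (Hartmanis, 1967; Baker and Book, 1974).

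**Theorem 6** *There is a linear language in $\mathbf{FCP}_2(1,0)$ that has no admissible grammar of finite index.*

**Proof** Let $\Sigma=\{a,b_0,b_1,\bar b_0,\bar b_1\}$. The last four letters are called *steps*, and the bar is an involution on them. For $n\ge1$, we say that $b_i$ *leads* from $n$ to $2n+i$ and that $\bar b_i$ leads from $2n+i$ to $n$. This makes the positive integers a tree, in which sequences of steps label walks. If a sequence leads from $n$ to $n'$, its reduced form in the free group on $b_0,b_1$ is the unique reduced sequence that does so.

For $x\in\Sigma^*$, let $\|x\|$ be the length of the reduced form of the sequence of steps in $x$, and let $D=\{\,x\in\Sigma^*\mid\|x\|=0\,\}$. A *fault* is a substring $\beta\,a^n\beta'a^{n'}\beta''$, where $\beta,\beta',\beta''$ are steps and $\beta'$ does not lead from $n$ to $n'$. The strings that contain a fault form a linear language. Take a grammar of rank 1 for it with initial nonterminal $F$. Add a new letter $a'$, and allow any occurrences of $a$ in its productions to be replaced by $a'$. Let $E$ be the resulting language. No nonterminal of this grammar distinguishes $a$ from $a'$.

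Let $G$ be obtained by adding a new sole initial nonterminal $S$ and the productions

$$S\to F\mid SS\mid\beta S\bar\beta\mid a\mid\varepsilon\qquad(\beta\text{ a step}).$$

Any string with a substring in $E$ is in $E$, so $L(G)=E\cup D$.

**Claim 8** $E\cup D$ is linear.

The elements of $D$ with at most two steps form a regular set. A string over $\Sigma$ with more steps has the form

$$a^i\,\beta\,a^n\,z\,a^{n'}\,\beta'\,a^j, \tag{8}$$

where $\beta,\beta'$ are steps and $z$ begins and ends with a step. If the string has no fault, the steps of $z$ lead from $n$ to $n'$. It is then in $D$ if and only if the reduced form of $\bar\beta\bar\beta'$ leads from $n$ to $n'$. For fixed $\beta,\beta'$, the set of pairs $(n,n')$ with this property is empty or an arithmetic progression in $\mathbb N^2$. So the strings (8) with this property, with or without faults, form a linear language. Its union with $E$ and the regular set above is $E\cup D$. This proves Claim 8.

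It follows that $\mathrm{Tag}(G)$ is linear, and it is in $\mathbf{FCP}_2(1,0)$ by Proposition 1. Let $H$ be an admissible grammar for it with horizon $c$.

**Claim 9** In a complete tree of $H$ for a string in $D-E$, the yield $x$ of every node satisfies $\|x\|\le c$, provided no two steps in the string are adjacent.

Suppose $\|x\|>c$. Then $x$ contains two steps, and hence an $a$. Let $y$ be the result of changing this $a$ to $a'$. No context of total length at most $c$ takes $x$ or $y$ into $D$, so $x\approx_c y$. But placing $y$ in the context of the node gives a string in neither $D$ nor $E$, contradicting (3). This proves Claim 9.

Let $d$ bound the lengths of the right-hand sides of $H$, let $\ell>dc$, and define

$$z_0=\varepsilon,\qquad z_{j+1}=b_0^{2\ell}\,z_j\,\bar b_0^{2\ell}\;b_1^{2\ell}\,z_j\,\bar b_1^{2\ell}.$$

Starting from vertex 1, the sequence $z_j$ makes a depth-first tour of a complete binary tree of height $j$ whose edges have been subdivided into paths of length $2\ell$. Call these paths *branches*. Let $w_j$ be obtained from $z_j$ by inserting $a^n$ after each step, where $n$ is the vertex reached. Then $w_j\in D-E$. Each boundary between letters of $w_j$, and each of its two ends, corresponds to a vertex. For a substring $x$, the number $\|x\|$ is the distance between the vertices at its two ends.

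Fix a complete tree of $H$ for $w_j$. For a branch $e$, let $J_e$ be the interval of positions from the step that enters $e$ from above to the step that finally leaves it. Let $I_e\subseteq J_e$ extend from the step that leaves the midpoint of $e$ downward to the step that returns to it. Let $\nu_e$ be the lowest node whose span contains $I_e$.

Some boundary between children of $\nu_e$ lies strictly inside $I_e$, so its vertex is strictly below the midpoint of $e$. The vertices at the two ends of $\nu_e$ are not strictly below the midpoint. By Claim 9, they are within distance $dc$ of the vertex at that boundary, and the connecting paths pass through the midpoint. So both are within distance $dc<\ell$ of the midpoint, and they are inner vertices of $e$. It follows that the span of $\nu_e$ is contained in $J_e$.

If $e_0,e_1$ are the branches immediately below $e$, then $J_{e_0}$ and $J_{e_1}$ are disjoint subsets of $I_e$. Thus $\nu_{e_0}$ and $\nu_{e_1}$ are incomparable proper descendants of $\nu_e$.

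Consider any derivation with this tree. We show that if $e$ is at the $i$th level from the bottom, some sentential form contains at least $i$ nonterminals from the subtree at $\nu_e$. This is trivial for $i=1$. For $i>1$, take the earlier of the two sentential forms given by the induction hypothesis, say the one for $e_0$. At that point, the subtree at $\nu_{e_1}$ is unfinished. So the sentential form also contains a nonterminal from that subtree, or an unexpanded ancestor of it below $\nu_e$.

Hence every derivation of $w_j$ has a sentential form with at least $j$ nonterminals, and $j$ was arbitrary. ■

**Corollary 7** *For each $r\ge1$,*

$$\mathbf{FCP}_r(1,0)-\bigcup_{k,l,m}\mathbf{FCP}_{r-1}(k,l,m)\ne\varnothing.$$

**Proof** Grammars of rank 0 generate finite languages, so $a^*$ settles the case $r=1$. Theorem 6 gives the case $r=2$, and Theorem 4 gives the rest. ■

## 7. Conclusion

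The bound $r$ is a real restriction on the learner, and no increase in $k$, $l$ or $m$ compensates for lowering it. In the grammars of Proposition 1(i), each nonterminal generates exactly a quotient. So the rank hierarchy is strict for the strong, weak and very weak finite context properties of Kanazawa and Yoshinaka (2017) alike.

Theorem 2 also bears on strong learning, where the goal is to recover tree structures from strings (Clark, 2013). Any context-free assignment of structures can be imposed on a dual learner, in the sense of Section 3, merely by adding strings to the language. The added strings use new letters, and the theorem makes no claim about how they themselves are parsed.

Our lower bounds use admissibility only through Proposition 1(ii), so they hold for any sets that are determined by contexts of bounded length. Kanazawa and Yoshinaka (2023) go beyond such sets by allowing extended regular expressions over quotients. There a new nonterminal for $CD$ can be given the set $X_CX_D$, and the usual binarization goes through. Theorem 4 thus shows that concatenation is useful even for languages that are learnable without it: it lowers the required rank from an arbitrary $r$ to at most 2. We do not know whether Theorems 5 and 6 have analogues for that extension.

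## References

Brenda S. Baker and Ronald V. Book. Reversal-bounded multipushdown machines. *Journal of Computer and System Sciences*, 8(3):315–332, 1974.

Alexander Clark. Learning context free grammars with the syntactic concept lattice. In *Grammatical Inference: Theoretical Results and Applications*, pages 38–51. Springer, 2010.

Alexander Clark. Learning trees from strings: A strong learning algorithm for some context-free grammars. *Journal of Machine Learning Research*, 14:3537–3559, 2013.

Alexander Clark and Ryo Yoshinaka. Distributional learning of context-free and multiple context-free grammars. In *Topics in Grammatical Inference*, pages 143–172. Springer, 2016.

Emmanuel Filiot, Ismaël Jecker, Christof Löding, and Sarah Winter. On equivalence and uniformisation problems for finite transducers. arXiv:1602.08565, 2016.

Sheila A. Greibach. The hardest context-free language. *SIAM Journal on Computing*, 2(4):304–310, 1973.

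Juris Hartmanis. Context-free languages and Turing machine computations. In *Proceedings of Symposia in Applied Mathematics*, volume 19, pages 42–51, 1967.

Makoto Kanazawa and Ryo Yoshinaka. The strong, weak, and very weak finite context and kernel properties. In *Language and Automata Theory and Applications*, pages 77–88. Springer, 2017.

Makoto Kanazawa and Ryo Yoshinaka. A hierarchy of context-free languages learnable from positive data and membership queries. *Proceedings of Machine Learning Research*, 153:18–31, 2021.

Makoto Kanazawa and Ryo Yoshinaka. Extending distributional learning from positive data and membership queries. *Proceedings of Machine Learning Research*, 217:8–22, 2023.

Hans Leiß. Learning context free grammars with the finite context property: A correction of A. Clark's algorithm. In *Formal Grammar*, pages 121–137. Springer, 2014.

William Ogden. A helpful result for proving inherent ambiguity. *Mathematical Systems Theory*, 2(3):191–194, 1968.

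Arto Salomaa. On the index of a context-free grammar and language. *Information and Control*, 14(5):474–477, 1969.
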